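# Expressiveness of Line Graph Neural Networks with Mean Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the line graph is known to be strictly less expressive than message passing on the original graph, and mean aggregation is known to be strictly less expressive than sum aggregation. We show that the first restriction can undo the second. Suppose that a connected graph contains a labelled target link, or two adjacent nodes of different colours that each see three colours. Then mean aggregation on its line graph is exactly as expressive as the Weisfeiler-Leman test, provided that the mean includes a self-loop. Without self-loops there is one further ambiguity, which concerns pendant edges and which we determine exactly. For link prediction with distance labels, mean aggregation is therefore *strictly more* expressive on the line graph than on the original graph. We also find the exact cost in depth in this setting: for every $t\ge5$, matching $t$ Weisfeiler-Leman iterations takes $2t-2$ layers, and $2t-3$ do not suffice.

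## 1 Introduction

A link predictor can pass messages between nodes and then decode the target link from its two ends, or it can pass messages between edges by working on the line graph [2]. De Schouwer [1] compared these designs through two colouring algorithms, `wl-ed` and `lwl`. He proved that the line graph test `lwl` is the strictly weaker one, and recommended the node-based design partly on that ground.

This comparison concerns networks that can count their neighbours. Many widely used layers take an average instead, including GraphSAGE with the mean aggregator [5] and softmax attention [6]. Such layers see proportions, and on the original graph they fall short of the Weisfeiler-Leman (WL) test [3]. We ask: *is the line graph still the weaker choice when the network averages?*

The answer is no, and the reason is that an edge averages over two neighbourhoods at once. It can therefore compare the degrees of its two ends. Once an absolute degree is known somewhere, these comparisons carry it through the graph. We show that a single suitable edge, which we call an *anchor*, is enough to recover the whole WL colouring in this way. No degree features or node identifiers are needed, and the labelled target link that link predictors already use is such an anchor.

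## 2 Related Work

**Mean Aggregation** Message passing neural networks (MPNNs) are bounded by the WL-test, and sum aggregation attains this bound [3, 4]. Xu et al. [3] observed that the mean retains only the distribution of a multiset. Mean MPNNs have since been characterized by a normalized WL-test [7] and by ratio modal logic [8]. The usual remedy is to supply degrees explicitly, for instance through degree scalers [9]. The symmetric normalization of graph convolutional networks also reads degrees [10], and is not a mean in our sense.

**Line Graph Neural Networks** The closest works are [1] and Yang [11]. The first separates `lwl` from `wl-ed` by two graphs with the same line graph. The second gives a separation by connected graphs of equal order that are determined by their line graphs, and proves that the line graph becomes strictly stronger for 3-WL. Other results on higher-order tests appear in [12, 13]. All of these concern tests that see multisets. We are not aware of an earlier characterization of mean aggregation on line graphs.

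**Labels and Reconstruction** Marking the ends of a target link is the labelling trick of Zhang et al. [14]. Recovering a graph from its line graph by settling one place and working outwards is a classical idea [15, 16]. We use it where only proportions of colours are available.

## 3 Background

**Graphs** Graphs are finite, simple and undirected, with a node colouring $c$. We write $d(u)$ for the degree of $u$ and $E(u)$ for the set of edges at $u$. A node *sees* the colours of its neighbours. An edge is *monochromatic* if its ends have the same colour, and *bichromatic* otherwise.

**Self-Loops** An average may or may not include the node that computes it. We treat both conventions by fixing $\theta\in\{0,1\}$ and putting $\kappa=2-\theta$. The neighbourhood $\mathcal N(e)$ of $e=uv$ is $E(u)\cup E(v)$ if $\theta=1$, and the same set without $e$ if $\theta=0$. Its size is

$$D(e)=d(u)+d(v)-\kappa. \tag{1}$$

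**Target Links** Every colour records a mark $\mathsf p$, a mark $\mathsf q$, or no mark. We assume throughout that each marked node has exactly one marked neighbour, which carries the other mark, and that no node has two neighbours with the same mark. An edge with marked ends is a *target link*. This covers unmarked graphs, and graphs in which one ordered pair has been labelled and joined by an edge.

A graph is *distance-labelled* if it is connected, has a target link, and the colour of every node records its distance to the nearest marked node. Joining the two target nodes and labelling every node with its distances to both, as in [1], gives such a graph.

**Weisfeiler-Leman Tests** We suppress injective hash functions. Thus $\texttt{wl}^{0}(u)=c(u)$, and $\texttt{wl}^{t+1}(u)$ consists of $\texttt{wl}^{t}(u)$ and the multiset of $\texttt{wl}^t$-colours of the neighbours of $u$. Following [1], we put $\texttt{wl-ed}^{t}(uv)=\{\texttt{wl}^{t}(u),\texttt{wl}^{t}(v)\}$. The test `lwl` applies the WL recursion to the neighbourhoods $\mathcal N(e)$, starting from the *initial colour* $\{c(u),c(v)\}$ of $e=uv$. A superscript $\infty$ denotes the sequence of colours over all iterations. A test *distinguishes* two graphs if their multisets of colours differ in some iteration.

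We use two results of [1]. The colour $\texttt{wl-ed}^{t}(e)$ determines $\texttt{lwl}^{t}(e)$ (proof of Lemma 6 there). On graphs without isolated nodes, `wl-ed` and `wl` distinguish the same pairs (Theorem 5 there). Here and below, a colour *determines* a quantity if all edges of that colour, in all graphs under consideration, agree on it.

## 4 Theory

We begin with a lemma that turns edge colours into WL colours when neighbourhood sizes are known. We then define the tests that describe mean aggregation and state our main results. Finally, we compare them with sum aggregation.

### 4.1 A connection between edge colours and node colours

An *edge refinement* is a sequence of edge colourings $\nu^0,\nu^1,\dots$ such that $\nu^0$ is the initial colour, and $\nu^{s+1}(e)$ determines both $\nu^s(e)$ and the distribution of $\nu^s$ on $\mathcal N(e)$. Put

$$X^s(u)=\{\!\{\nu^s(f)\mid f\in E(u)\}\!\},\qquad Z^s(u)=(c(u),X^s(u)).$$

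For every edge $e=uv$ we have the multiset identity

$$X^s(u)+X^s(v)=\{\!\{\nu^s(f)\mid f\in\mathcal N(e)\}\!\}+\kappa\cdot\{\!\{\nu^s(e)\}\!\}. \tag{2}$$

**Lemma 1.** *Let $r\ge1$ and $j\ge0$. Suppose that $\nu^r(f)$ determines $D(f)$ for every edge $f$ with an end at distance less than $j$ from $u$. If $Z^{r+j-1}(u)=Z^{r+j-1}(u')$, then $\texttt{wl}^{j+1}(u)=\texttt{wl}^{j+1}(u')$.*

*Proof.* We use induction on $j$. Choose a bijection $uw\mapsto u'w'$ from $E(u)$ to $E(u')$ that preserves $\nu^{r+j-1}$. It preserves initial colours, so $c(w)=c(w')$. This settles $j=0$.

If $j\ge1$, then $D(uw)=D(u'w')$. The distributions of $\nu^{r+j-2}$ on $\mathcal N(uw)$ and $\mathcal N(u'w')$ agree, and hence so do the multisets. By (2), $Z^{r+j-2}(w)=Z^{r+j-2}(w')$. The induction hypothesis gives $\texttt{wl}^{j}(w)=\texttt{wl}^{j}(w')$ for every neighbour $w$, and also $\texttt{wl}^{j}(u)=\texttt{wl}^{j}(u')$. □

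### 4.2 Two variants of the Weisfeiler-Leman test for mean aggregation

A *mean LG-MPNN* starts from a function of the initial edge colours and computes

$$\boldsymbol x_e^{t+1}=\texttt{UPD}^{t}\Big(\boldsymbol x_e^{t},\ \frac1{D(e)}\sum_{f\in\mathcal N(e)}\texttt{MSG}^{t}(\boldsymbol x_e^{t},\boldsymbol x_f^{t})\Big), \tag{3}$$

where an empty mean is zero. This includes softmax attention, which is a quotient of two such means. A *mean MPNN+ED* runs the same kind of update on the nodes of the original graph, with the same $\theta$, and then decodes each edge from the features of its ends.

The corresponding tests are as follows.

- The *Line Mean Weisfeiler-Leman Test* `lmwl` starts from the initial edge colours. The colour $\texttt{lmwl}^{t+1}(e)$ consists of $\texttt{lmwl}^{t}(e)$ and the *distribution* of $\texttt{lmwl}^{t}$ on $\mathcal N(e)$.
- The *Mean Weisfeiler-Leman Test with Edge Decoding* `mwl-ed` runs this recursion on nodes, using closed neighbourhoods if $\theta=1$. It colours an edge by the set of colours of its ends.

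The next statement is the standard argument of [3, 7], applied to edges.

**Theorem 2.** *The features of a mean LG-MPNN after $t$ layers are determined by $\texttt{lmwl}^t$. On every finite set of graphs, some mean LG-MPNN with $t$ layers induces the same partition of the edges as $\texttt{lmwl}^t$. The same holds for mean MPNN+EDs and `mwl-ed`.*

*Proof.* The first claim follows from (3) by induction. For the second, use one-hot encodings of the finitely many colours as features and messages. Their mean is the distribution of colours. The update then has to take prescribed values on a finite set, which a multilayer perceptron can do. The argument for nodes is the same, with an injective decoder. □

An edge is *rich* if it is bichromatic and each of its ends sees at least three colours. An *anchor* is a target link or a rich edge.

A *stub* is a monochromatic edge with exactly one end of degree one. If $\theta=0$, the *folded graph* $G^\circ$ is obtained by deleting the leaf of every stub and turning the stub into a loop at its other end $u$. In the WL recursion, each such loop counts $u$ once as its own neighbour, and its `wl-ed` colour is $\{\texttt{wl}^t(u)\}$. If $\theta=1$, we put $G^\circ=G$.

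**Theorem 3.** *Let $G$ be a connected graph with an anchor and let $H$ be any graph. For all edges $e$ of $G$ and $e'$ of $H$,*

$$\texttt{lmwl}^\infty(G)(e)=\texttt{lmwl}^\infty(H)(e')\iff\texttt{wl-ed}^\infty(G^\circ)(e)=\texttt{wl-ed}^\infty(H^\circ)(e').$$

With self-loops, nothing is lost. Without them, the only loss is that a stub looks like an edge between two WL-equivalent nodes. Distance-labelled graphs have no stubs, because a leaf differs from its neighbour in its distance or its mark. For these graphs we can determine the required depth exactly.

**Theorem 4.** *Let $\theta\in\{0,1\}$.*

1. *For every $t\ge3$, $\texttt{lmwl}^{2t-2}$ determines $\texttt{wl-ed}^{t}$ on the target links of distance-labelled graphs. Without distance labels, $\texttt{lmwl}^{2t-1}$ suffices if $\theta=1$ or the graphs have no stubs.*
2. *For every $t\ge5$, there are two distance-labelled graphs whose target links have the same $\texttt{lmwl}^{2t-3}$-colour and different $\texttt{wl-ed}^{t}$-colours.*

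We prove Theorems 3 and 4 in Appendices A and B. They reverse the order of the two designs.

**Theorem 5.** *On distance-labelled graphs, and with depth unrestricted, mean LG-MPNNs are strictly more expressive than mean MPNN+EDs, both for distinguishing target links and for distinguishing graphs.*

*Proof.* A multiset determines its distribution, so $\texttt{wl-ed}^\infty$ determines $\texttt{mwl-ed}^\infty$. By Theorem 3, so does $\texttt{lmwl}^\infty$. The first example of Section 5 shows strictness, and Theorem 2 transfers both facts to networks. □

### 4.3 Connection to sum aggregation

Let $G$ be connected with an anchor, let $H$ have no isolated nodes, and suppose that $\theta=1$ or that neither graph has a stub. By Theorem 3 and [1, Theorem 5], `lmwl` distinguishes $G$ from $H$ exactly when the standard WL-test does.

Lemma 1 also shows that the doubling of depth in Theorem 4 disappears when the line graph network can count.

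**Corollary 6.** *For every $t$, the colours $\texttt{lwl}^t$ and $\texttt{wl-ed}^t$ determine each other on target links.*

*Proof.* One direction is from [1], and $t=0$ is trivial. Take $\nu=\texttt{lwl}$, and let $u$ be the $\mathsf p$-end of a target link $e$. The set $E(u)$ consists of $e$ and the non-target members of $\mathcal N(e)$ that have a $\mathsf p$-end. Thus $\texttt{lwl}^t(e)$ determines $Z^{t-1}(u)$. Since $\texttt{lwl}^1$ determines $D$, Lemma 1 with $r=1$ gives $\texttt{wl}^t(u)$. The other end is symmetric. □

**Table 1:** Layers needed to match $t\ge5$ iterations of `wl-ed` on the target links of distance-labelled graphs.

| Aggregation | Original graph | Line graph |
|---|---|---|
| Sum | $t$ | $t$ |
| Mean | impossible | $2t-2$ |

## 5 Examples

In each example below, the distribution of initial colours around a node (or an edge) depends only on its own initial colour, and is the same in both graphs. By induction, the corresponding mean test then never splits an initial colour.

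**The Line Graph Is Stronger** Take a target link, three nodes $x_1,x_2,x_3$ of colour 1 adjacent to its $\mathsf p$-end, and six nodes of colour 2.

- In $G$, the six nodes form three groups of two. Each group is completely joined to a different pair of the $x_i$.
- In $H$, they form one group of three, completely joined to all $x_i$, and three groups of one, each joined to a different $x_i$.

If $\theta=1$, make every group a clique. This adds three edges to each graph.

Every $x_i$ has four neighbours of colour 2. A node in a group of size $g$ averages over $g$ nodes of colour 1 and $\theta g$ nodes of colour 2. The two graphs have equally many edges of each initial colour, so `mwl-ed` distinguishes neither the graphs nor their target links.

However, a node of colour 2 has two neighbours of colour 1 in $G$, and one or three in $H$. Hence $\texttt{wl-ed}^3$ separates the target links, and by Theorem 4 so does $\texttt{lmwl}^4$.

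For the remaining examples, *joining $P$ to $Q$ with degrees $(i,j)$* means giving each node of $P$ exactly $i$ neighbours in $Q$, and each node of $Q$ exactly $j$ neighbours in $P$. If the pattern of joins is a tree, this can be realized by solving the equations $i|P|=j|Q|$ and taking a large multiple of the solution.

**Rich Edges Must Be Bichromatic** Join two classes $U,U'$ of colour $A$ with degrees $(a,b)$. For $i=1,2$, join $U$ to a new class of colour $i$ with degrees $(a,\kappa)$, and join $U'$ to another new class of colour $i$ with degrees $(b,\kappa)$.

An edge of initial colour $AA$ has $a+b-\kappa$, $a+b$ and $a+b$ neighbours of initial colours $AA$, $A1$ and $A2$. Every other edge sees the uniform distribution on these three colours. So the $AA$-edges for $(a,b)=(2,2)$ and for $(a,b)=(1,3)$ have the same $\texttt{lmwl}^\infty$-colour, although their end degrees differ. Both ends of these edges see three colours.

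**Both Ends Must See Three Colours** In the previous example, replace the join between $U$ and $U'$ by joins $U$–$W$, $W$–$W'$ and $W'$–$U'$ with degrees $(a,\kappa)$, $(a,b)$ and $(\kappa,b)$. The new classes $W,W'$ have colour $B$.

An $Ai$-edge sees the uniform distribution on $A1,A2,AB$. An $AB$-edge sees the uniform distribution on $A1,A2,AB,BB$. A $BB$-edge has $2\kappa$ neighbours of colour $AB$ and $a+b-\kappa$ of colour $BB$. Again the edge colours do not separate $(2,2)$ from $(1,3)$. Here the $AB$-edges are bichromatic, and their ends see three and two colours.

Neither construction has stubs. Passing to connected components, we see that Theorem 3 fails under either relaxation of richness.

## 6 Outlook and Conclusion

We have determined the expressive power of mean LG-MPNNs on all connected graphs with an anchor. For link prediction with distance labels, the better design depends on the aggregator. With sums, the two designs are equally expressive layer by layer. With means, only the line graph reaches the WL-test, and it needs $2t-2$ layers to match $t\ge5$ iterations.

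These results concern distinguishing power, and the networks of Theorem 2 depend on the finite set of inputs. We have not studied whether training finds such networks, or how much width they need. Three theoretical questions also remain. The first is to describe `lmwl` on graphs without anchors. The second is whether the extra layer in Theorem 4 is necessary when distance labels are absent. The third is to carry out the same comparison for max aggregation.

## A Proof of Theorem 3

Write $\mu^t=\texttt{lmwl}^t$, and form $X^s$ and $Z^s$ from $\mu$. We first show that an anchor can count (Lemmas 7 and 8), then that this ability spreads (Lemma 9), and then deduce the theorem. Until the last step, we assume that $\theta=1$ or that all graphs are free of stubs.

**Lemma 7.** *Let $e=uv$ be a target link, and let $f=uw$ be another edge at $u$, if there is one.*

1. *$\mu^1(f)$ determines $D(f)$, $d(u)$, $d(w)$ and the number of marked neighbours of $w$.*
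2. *$\mu^2(e)$ determines $D(e)$. For $s\ge1$, $\mu^{s+1}(e)$ determines $\{Z^s(u),Z^s(v)\}$.*

*Proof.* By symmetry, let $u$ carry $\mathsf p$. The node $w$ is unmarked, so $e$ is the only target link in $\mathcal N(f)$. Its proportion is $1/D(f)$. This gives $D(f)$, and turns all proportions into counts.

Since $u$ is the only $\mathsf p$-neighbour of $w$, the members of $\mathcal N(f)$ with a $\mathsf p$-end are those at $u$. There are $d(u)-1+\theta$ of them. This gives $d(u)$, and (1) gives $d(w)$. The non-target members with a $\mathsf q$-end correspond to the marked neighbours of $w$ other than $u$. This proves the first part.

The set $E(u)$ consists of $e$ and the non-target members of $\mathcal N(e)$ with a $\mathsf p$-end. If there is no such member, then $d(u)=1$. Otherwise the $\mu^1$-colour of any of them gives $d(u)$. The same holds at $v$, so $\mu^2(e)$ determines $D(e)$. For $s\ge1$, the colour $\mu^{s+1}(e)$ therefore gives the multiset of $\mu^s$ on $\mathcal N(e)$, which the marks split between $u$ and $v$. □

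**Lemma 8.** *For a bichromatic edge $e=uv$, the colour $\mu^1(e)$ determines which colours each end sees, the ends being identified by their own colours. If $e$ is rich, then $\mu^{s+2}(e)$ determines $D(e)$ and $\{Z^s(u),Z^s(v)\}$ for every $s\ge0$.*

*Proof.* Let $X^s_C(u)$ be the part of $X^s(u)$ that comes from edges to neighbours of colour $C$. Let $g=uw$ be any bichromatic edge and let $C\ne c(w)$. The members of $\mathcal N(g)$ with initial colour $\{c(u),C\}$ cannot contain $w$, so they are exactly the edges from $u$ to nodes of colour $C$. Hence

$$\mu^{s+1}(g)\ \text{ determines }\ X^s_C(u)/D(g)\quad\text{for all }C\ne c(w), \tag{4}$$

where multisets are read as vectors of multiplicities. Since $u$ also sees $c(w)$, the first claim follows.

Now let $e$ be rich, with $A=c(u)$ and $B=c(v)$. The node $u$ sees two distinct colours $C,C'$ other than $B$, and we may assume $C\neq A$. Any $f\in\mathcal N(e)$ with initial colour $\{A,C\}$ is a bichromatic edge at $u$. The colour $\mu^{s+1}(f)$ of such an edge can be read from $\mu^{s+2}(e)$.

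By (4), the edge $e$ gives all parts of $X^s(u)/D(e)$ except the $B$-part. The edge $f$ gives the $B$-part and the $C'$-part of $X^s(u)/D(f)$. The $C'$-part is nonzero and is given by both, so we obtain $D(f)/D(e)$ and hence all of $X^s(u)/D(e)$. In the same way we obtain $X^s(v)/D(e)$. By (1), the total mass of these two vectors is

$$\frac{d(u)+d(v)}{D(e)}=1+\frac{\kappa}{D(e)}.$$

As $\kappa\ne0$, this determines $D(e)$, and with it $X^s(u)$ and $X^s(v)$. □

From now on we use one kind of anchor at a time, and attach a *delay* $\delta$ to each setting:

- $\delta=0$ for target links in distance-labelled graphs;
- $\delta=1$ for target links in general;
- $\delta=3$ for rich edges.

The *level* $\ell(u)$ is the distance from $u$ to the nearest end of an anchor. The *height* $h(e)$ is the distance in the line graph from $e$ to the nearest anchor. Thus $h(uv)=1+\min(\ell(u),\ell(v))$ unless $uv$ is an anchor.

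The edges at a node $u$ of finite level have height $\ell(u)$ or $\ell(u)+1$. Let $\pi(u)\ge1$ be the number with height $\ell(u)$. We call $(c(u),d(u),\pi(u))$ the *profile* of $u$. An edge of finite positive height is *flat* if its ends have the same level, and *rising* otherwise.

We need two observations.

**(H)** *For $h\ge1$, the colour $\mu^{h+\delta-1}(f)$ determines $\min(h(f),h+1)$.* For $\delta=0$, the initial colour already gives the height. Otherwise, target links are recognized in iteration 0 and rich edges in iteration 1. Each further iteration recognizes one more height.

**(C)** *If $h(e)=1$, then all ends of $e$ of level 0 have the same colour, and $\mu^1(e)$ determines it.* For target links, $e$ has exactly one marked end. For rich edges, the claim is trivial if $e$ is monochromatic. If $e$ is bichromatic, it is not rich, so its end of level 0 is its only end that sees three colours. Lemma 8 identifies that end.

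**Lemma 9.** *Let $e$ have finite height $h\ge1$. Then $\mu^{h+\delta}(e)$ determines $D(e)$ and whether $e$ is rising. If $e$ is rising, it also determines the profile of its end of level $h$.*

*Proof.* By (H), the colour determines $h$. We use induction on $h$. For target links, the case $h=1$ is Lemma 7(1).

In all other cases, we first claim that $\mu^{h+\delta}(e)$ determines the set $P$ of profiles of the ends of $e$ that have level $h-1$. These ends are exactly the nodes that $e$ shares with some $f\in\mathcal N(e)$ of height $h-1$. By (H), we can pick out the colours $\mu^{h+\delta-1}(f)$ of these edges.

- If $h\ge2$, then $f$ is rising and the shared node is its upper end. The induction hypothesis gives its profile.
- If $h=1$, then $f$ is rich and $\delta=3$. By Lemma 8, $\mu^3(f)$ gives $Z^1$ for both ends of $f$. This gives their profiles, because $\mu^1$ recognizes rich edges. By (C), we know which end is shared.

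This proves the claim. We also know the proportion $q>0$ of edges of height $h-1$ in $\mathcal N(e)$.

If $|P|=2$, then $e$ is flat and (1) gives $D(e)$. Suppose that $P=\{(C,d,\pi)\}$, and put

$$y=\pi/q-d+\kappa.$$

If $e$ is flat, then it is monochromatic and $q=2\pi/(2d-\kappa)$, so $y=\kappa/2$. If $e$ is rising with upper end $v$, then $q=\pi/(d+d(v)-\kappa)$, so $y=d(v)$.

A monochromatic rising edge with $d(v)=\kappa/2$ would require $\theta=0$ and $d(v)=1$. Its lower end lies on another edge, so it would be a stub, which we have excluded. Hence $e$ is flat exactly when it is monochromatic and $y=\kappa/2$. In both cases we know the two end degrees, and therefore $D(e)$.

Finally, let $e$ be rising. Its initial colour and $C$ give $c(v)$. The members of $\mathcal N(e)$ of height $h+1$ all lie at $v$, and there are $d(v)-\pi(v)$ of them. By (H) we know their proportion, so $D(e)$ gives $\pi(v)$. □

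*Proof of Theorem 3.* **Step 1: $\theta=1$ or no stubs.** Here $G^\circ=G$ and $H^\circ=H$. The implication from right to left holds because $\texttt{wl-ed}^t$ determines $\texttt{lwl}^t$, which determines $\mu^t$.

For the converse, use a kind of anchor that occurs in $G$. All edges of $G$ have finite height. By Lemmas 7–9, there is an $r\ge1$ such that $\mu^r(f)$ determines $D(f)$ for every edge $f$ of $G$. Let $Z(u)$ denote the sequence $(Z^s(u))_{s\ge0}$. By (H), it determines $\ell(u)$, the least height of an edge at $u$.

Suppose that $\mu^\infty(e)=\mu^\infty(e')$. The two edges have the same height $h$. We show by induction on $h$ that their ends can be matched so that $Z$ is preserved. For $h=0$ this follows from Lemmas 7 and 8, matching the ends by their colours.

Let $h\ge1$, and choose $f\in\mathcal N(e)$ of height $h-1$. The partition of the edges of $G\sqcup H$ by $\mu^t$ eventually stabilizes, so there is $f'\in\mathcal N(e')$ with $\mu^\infty(f')=\mu^\infty(f)$. Write $e=uv$ and $e'=u'v'$, where $u\in f$ and $u'\in f'$.

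By induction, the ends of $f$ and $f'$ have a matching that preserves $Z$. This matching sends $u$ to $u'$. Indeed, if $h\ge2$, these are the only ends of level $h-1$. If $h=1$, then $c(u)=c(u')$ by (C), and $f$ is bichromatic. Thus $Z(u)=Z(u')$. The initial colours give $c(v)=c(v')$, and since $D(e)=D(e')$, identity (2) gives $Z(v)=Z(v')$. This completes the induction.

Lemma 1, applied for every $j$, now shows that matched ends have the same $\texttt{wl}^\infty$-colour.

**Step 2: $\theta=0$ with stubs.** Choose an even number $K$ larger than all degrees. Form $\hat G$ from $K$ copies of $G$ with the leaves of all stubs deleted. For each node $u$ that had $m>0$ stubs, add an $m$-regular graph on the $K$ copies of $u$. The *lifts* of a stub at $u$ are these new edges, and the lifts of any other edge are its copies. Define $\hat H$ in the same way.

Every copy of a node has the same multiset of neighbouring colours as the original. Hence $\hat G$ and $\hat H$ satisfy the convention on marks and have no stubs. An anchor is not a stub, and deleting leaves preserves connectivity, so every component of $\hat G$ has an anchor. By induction on $t$, each copy of $u$ has the colour $\texttt{wl}^t(G^\circ)(u)$.

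We claim that every lift of an edge $e$ has the colour $\mu^t(G)(e)$. All stubs at one node have the same colour by symmetry, and the claim is clear for $t=0$. If it holds for $t$, then every copy of $u$ has the multiset $X^t(u)$. By (2), the claim follows for $t+1$ when $e$ is not a stub. A stub $e$ at $u$ sees the multiset $X^t(u)-\{\!\{\mu^t(e)\}\!\}$, and each of its lifts sees twice this multiset. The distributions agree, which proves the claim.

The same statements hold for $H$. Step 1, applied to lifts of $e$ and $e'$ in a component of $\hat G$ and in $\hat H$, completes the proof. □

## B Proof of Theorem 4

The upper bound follows from Appendix A. For the lower bound, we construct two layered graphs whose edges see the same proportions although their degrees differ (Lemma 10), and connect their last layers in two ways.

*Proof of Theorem 4(1).* Use target links as anchors, with $\delta=0$ for distance-labelled graphs and $\delta=1$ otherwise. Put $r=t-1+\delta\ge2$. By Lemmas 7 and 9, $\mu^r$ determines $D$ on all edges of height at most $t-1$.

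Let $u$ be an end of a target link $e$. Every edge with an end at distance less than $t-1$ from $u$ has height at most $t-1$. By Lemma 7, $\mu^{r+t-1}(e)$ determines $Z^{r+t-2}(u)$. By Lemma 1 with $j=t-1$, this determines $\texttt{wl}^t(u)$. Finally, $r+t-1=2t-2+\delta$. □

**Lemma 10.** *For every $k\ge3$ there are sequences $(\alpha_j,\beta_j)_{j=1}^k$ and $(\alpha'_j,\beta'_j)_{j=1}^k$ of pairs of positive integers such that:*

- *(a) $\alpha_1=\alpha'_1=1$;*
- *(b) for $2\le j\le k$, the triple $(\alpha_{j-1},\ \beta_{j-1}+\alpha_j-\kappa,\ \beta_j)$ is proportional to its primed counterpart;*
- *(c) $(\alpha_k,2\beta_k-\kappa)$ is proportional to $(\alpha'_k,2\beta'_k-\kappa)$, and $\alpha_k+\beta_k\ne\alpha'_k+\beta'_k$.*

*Proof.* Write the $j$-th terms together as $(\alpha_j,\beta_j;\alpha'_j,\beta'_j)$, and start with $(1,2;1,1)$. Each row of Table 2 is a continuation from this term. Its last column gives the common triple in (b), up to scaling, at each step.

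**Table 2:** Continuations of $(1,2;1,1)$.

| $\theta$ | Role | Further terms | Triples |
|---|---|---|---|
| 0 | loop | (1,1; 2,1), (1,1; 1,2) | 1:1:1, 1:0:1 |
| 0 | ending | (1,1; 2,1) | 1:1:1 |
| 0 | ending | (2,3; 3,3), (1,2; 2,3) | 1:2:3, 1:1:1 |
| 1 | loop | (1,1; 2,1), (1,1; 2,2), (1,1; 1,2) | 1:2:1, 1:1:1, 1:1:1 |
| 1 | ending | (1,2; 2,2), (1,1; 3,2) | 1:2:2, 1:2:1 |
| 1 | ending | (1,2; 2,2), (1,4; 3,8), (1,1; 5,3) | 1:2:2, 1:2:4, 1:4:1 |
| 1 | ending | (1,2; 2,2), (1,3; 3,6), (1,6; 4,18), (1,1; 7,4) | 1:2:2, 1:2:3, 1:3:6, 1:6:1 |

A loop returns to the starting term with the two sequences exchanged, so any row can follow it with the same exchange. The last term of every ending satisfies (c). Using $m\ge0$ loops and one ending gives the lengths $2m+2$ and $2m+3$ for $\theta=0$, and the lengths $3m+3$, $3m+4$ and $3m+5$ for $\theta=1$. □

*Proof of Theorem 4(2).* Put $k=t-2$ and take the sequences of Lemma 10. Start from a target link with $\mathsf p$-end $u$, and add classes $V_j,V'_j$ of colour $j$ for $1\le j\le k$. Make $u$ adjacent to all of $V_1\cup V'_1$. For $j\ge2$, join $V_{j-1}$ to $V_j$ with degrees $(\beta_{j-1},\alpha_j)$, and join $V'_{j-1}$ to $V'_j$ with degrees $(\beta'_{j-1},\alpha'_j)$. Scale the two chains so that all class sizes are large and even, and $\beta_k|V_k|=\beta'_k|V'_k|$. We call the edges constructed so far *common*.

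The two graphs differ only in their flat edges.

- $G$ has a $\beta_k$-regular graph on $V_k$ and a $\beta'_k$-regular graph on $V'_k$.
- $H$ joins $V_k$ to $V'_k$ with degrees $(\beta_k,\beta'_k)$.

Both graphs are distance-labelled. An edge between levels $j-1$ and $j$ has height $j$, and the flat edges have height $k+1$.

By (c), $H$ has adjacent nodes of colour $k$ with different degrees, while $G$ has none. Such a node detects this in WL iteration 2, and $u$ detects it $k$ iterations later. So $\texttt{wl-ed}^{t}$ separates the target links. It remains to show that $\mu^{2k+1}$ does not.

*Claim 1. For $j\ge1$ and $r\le j-1$, all edges of height $j$ in $G$ and $H$ have the same $\mu^r$-colour.*

The initial colour depends only on the height. For $2\le j\le k$, the numbers of neighbours of heights $j-1$, $j$ and $j+1$ form one of the two triples in (b), where (a) is used for $j=2$. For a flat edge, the numbers of neighbours of heights $k$ and $k+1$ form a sum of two vectors. Each of them is $(\alpha_k,\beta_k-\kappa/2)$ or $(\alpha'_k,\beta'_k-\kappa/2)$, and these are proportional by (c).

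So for $j\ge2$, the distribution of heights around an edge depends only on $j$. If $1\le r\le j-1$, then $j\ge2$ and every neighbour has height at least $r$. The claim follows by induction on $r$. In particular, all flat edges have the same $\mu^k$-colour.

*Claim 2. A common edge of height $j$ has the same $\mu^r$-colour in $G$ as in $H$ whenever $r\le2k+1-j$.*

We again use induction on $r$, the case $r=0$ being clear. The edge has the same common neighbours in both graphs. They have height at most $j+1$, so their $\mu^{r-1}$-colours agree by induction, as does that of the edge itself. It has flat neighbours only if $j=k$. In that case it has equally many in both graphs, and $r-1\le k$, so their colours agree by Claim 1.

Taking $j=0$ in Claim 2, the target links agree in iteration $2k+1=2t-3$. □
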